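# A short proof of the stability threshold for the classical car-following model with delayed acceleration feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kamath, Jagannathan and Raina found the reaction delay at which the Classical Car-Following Model with Delayed Acceleration Feedback (CCFM-DAF) loses local stability. We give a short proof of their theorem on its whole range: any finite heterogeneous platoon with acceleration gains in $[0,1)$. As in their work, local stability refers to the linearized dynamics of the relative velocities. Two inequalities give stability below the critical delay, the intermediate value theorem gives instability at every larger delay, and one derivative gives the Hopf transversality condition. The proof uses neither root counting nor continuity of the spectrum. We also settle when the accompanying assertion about periodic motion holds. If one of the model's two exponents is zero and the other vehicles are below their critical delays, periodic relative velocities emerge at the threshold. If both exponents are non-zero, the model has no non-trivial periodic solution.

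**Index Terms.** Car-following models, neutral delay equations, local stability, Hopf bifurcation.

## I. INTRODUCTION

A delayed reaction can turn the uniform motion of a platoon into oscillation, and feeding back a delayed acceleration signal changes the delay at which this happens. Kamath *et al.* [1] added such feedback to the model of Gazis *et al.* [2]. Their main result is that a vehicle with equilibrium coefficient $\beta>0$ and acceleration gain $\gamma\in[0,1)$ is locally stable exactly when its delay is less than $\beta^{-1}\sqrt{1-\gamma^2}\,\arccos\gamma$. At that delay, a conjugate pair of eigenvalues crosses the imaginary axis transversally.

The threshold has a direct explanation. An eigenvalue $\lambda$ in the closed right half-plane can be neither too slow nor too fast. For a delay $\tau$, it must satisfy
$$\frac{\arccos\gamma}{\tau}\le|\lambda|\le\frac{\beta}{\sqrt{1-\gamma^2}}.$$
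The critical delay is the value at which these bounds meet, and our proof starts from this observation.

### A. Related work on neutral characteristic equations

The stability criterion for scalar neutral equations predates [1]; see Freedman and Kuang [3], and Čermák and Hrabalová [4]. The standard proof is the crossing method of Cooke and Grossman [5], developed for neutral equations in [3] and by Wei and Ruan [6]. It has four parts:

- establish stability for small delays;
- list all delays at which a root is imaginary;
- find the direction of every crossing;
- show, by Rouché's theorem and a bound on the roots, that the number of unstable roots changes only at crossings.

Kamath *et al.* follow this route. They compute the first crossing and its direction, and leave the other steps implicit. Gentile *et al.* [7] treat neutral equations by the Nyquist criterion, which also counts roots.

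The closest precedent for our argument is a note by Wang [8] on the retarded case $\gamma=0$. She bounds the frequency of an unstable root from both sides, partly graphically, and concludes that instability requires $\beta\tau>\pi/2$. Our first step extends that idea to neutral equations. For the converse, we use a curve on which $z(\gamma-e^z)$ is real. When $\gamma=0$, such curves are the familiar branch boundaries of the Lambert $W$ function [9], and the inverse of $ze^z+rz$ is studied in [10]. We use no result about these special functions.

### B. Our contributions

1. We prove the stability criterion and the transversality formula of [1], for all gains in $[0,1)$, by elementary calculus. The criterion is known; the contribution is the proof.
2. We show that the crossing produces periodic relative velocities when one model exponent vanishes and the other vehicles are below their critical delays. When neither exponent vanishes, we show that the limit cycles asserted in [1] do not exist.

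Section II recalls the model. Section III contains the proofs, and Section IV concludes.

## II. MODELS

This section fixes the equations and the meaning of local stability, both taken from [1].

### A. The setting

Vehicles $1,\dots,N$ follow a leader in a single lane, and the leader has settled to a constant speed $u>0$. Vehicle $i$ has headway $b_i+y_i(t)$, where $b_i>0$ is the desired value, and relative velocity $v_i=\dot y_i$. Its speed is therefore $u-v_1-\dots-v_i$. It has sensitivity $\alpha_i>0$, delay $\tau_i>0$ and acceleration gain $\gamma_i\in[0,1)$. The bound $\gamma_i<1$ is the standing "neutral condition" of [1].

### B. The CCFM-DAF

For exponents $m\in[-2,2]$ and $l\ge0$, set $F_0=0$ and
$$F_i(t)=\alpha_i\,\frac{\big(u-v_1(t)-\dots-v_i(t)\big)^m}{\big(b_i+y_i(t)\big)^l}\,v_i(t).$$
The CCFM-DAF [1, Equation (4)] is
$$\frac{d}{dt}\big[v_i(t)-\gamma_iv_i(t-\tau_i)\big]=F_{i-1}(t-\tau_{i-1})-F_i(t-\tau_i),\qquad \dot y_i=v_i, \tag{1}$$
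for $i=1,\dots,N$. Speeds are required to be positive, as are headways when $l>0$. When $l=0$, the headways do not enter the velocity equations, and we place no constraint on them.

### C. The linearized model

Put $\beta_i^*=\alpha_iu^m/b_i^l>0$ and $\beta_0^*=0$. Linearizing the velocity equations at $v=y=0$ gives
$$\frac{d}{dt}\big[v_i(t)-\gamma_iv_i(t-\tau_i)\big]=\beta_{i-1}^*v_{i-1}(t-\tau_{i-1})-\beta_i^*v_i(t-\tau_i). \tag{2}$$
The CCFM-DAF is called *locally stable* if (2) is exponentially stable. System (2) is triangular, so its characteristic function is the product of the factors
$$f_i(\lambda)=\lambda-\gamma_i\lambda e^{-\lambda\tau_i}+\beta_i^*e^{-\lambda\tau_i}. \tag{3}$$

Like [1], we use the standard link between roots and solutions [11, Chapter 9]. If the difference part of a linear autonomous neutral system is exponentially stable, then the system is exponentially stable exactly when all its characteristic roots have negative real part. Here the difference part is $v_i(t)=\gamma_iv_i(t-\tau_i)$, which is exponentially stable because $0\le\gamma_i<1$. The task is thus to locate the roots of (3).

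## III. THE HOPF BIFURCATION

We first prove the main theorem, and then examine what it implies for periodic solutions of the non-linear system (1).

### A. The stability threshold and the transversality condition

Fix a vehicle, and abbreviate $f_i,\beta_i^*,\gamma_i,\tau_i$ to $f,\beta,\gamma,\tau$. Write $j=\sqrt{-1}$, and define
$$\theta=\arccos\gamma\in(0,\pi/2],\qquad \omega_0=\frac{\beta}{\sin\theta}=\frac{\beta}{\sqrt{1-\gamma^2}},\qquad \tau_{cr}=\frac{\theta}{\omega_0}=\frac{\theta\sin\theta}{\beta}.$$
We denote the value of $\tau_{cr}$ for vehicle $i$ by $\tau_{i,cr}$.

**Theorem 1.** *Let $\beta>0$, $0\le\gamma<1$ and $\tau>0$.*

*(a) If $\tau<\tau_{cr}$, every root of $f$ has negative real part.*

*(b) If $\tau>\tau_{cr}$, some root of $f$ has positive real part.*

*(c) If $\tau=\tau_{cr}$, the roots with non-negative real part are exactly $\pm j\omega_0$. They are simple, and*
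$$\operatorname{Re}\left(\frac{d\lambda}{d\tau}\right)_{\tau=\tau_{cr}}=\frac{\beta^2}{(\theta\sin\theta)^2+(\sin\theta+\gamma\theta)^2}>0. \tag{4}$$

*Consequently, the CCFM-DAF is locally stable if and only if $\tau_i<\tau_{i,cr}$ for every $i$.*

*Proof:* (a) Let $\lambda=\sigma+j\omega$ be a root with $\sigma\ge0$. Since $f(0)=\beta\ne0$, we may write the equation as
$$e^{\lambda\tau}=\gamma-\frac{\beta}{\lambda},\qquad\text{where }\operatorname{Re}\frac{\beta}{\lambda}\ge0.$$
Taking real parts and squared moduli, and using $\gamma\ge0$, we get
$$\cos\omega\tau\le\gamma e^{-\sigma\tau}\le\cos\theta,\qquad\qquad 1\le e^{2\sigma\tau}\le\gamma^2+\frac{\beta^2}{|\lambda|^2}.$$
The first gives $|\omega|\tau\ge\theta$, and the second gives $|\lambda|\le\omega_0$. Hence
$$\theta\le|\omega|\tau\le|\lambda|\tau\le\omega_0\tau, \tag{5}$$
which is impossible if $\tau<\tau_{cr}$.

(b) Let $P(z)=z(\gamma-e^z)$, so that
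$$\tau e^{\lambda\tau}f(\lambda)=\beta\tau-P(\lambda\tau),\qquad P(j\theta)=\theta\sin\theta=\beta\tau_{cr}. \tag{6}$$
We must show that $P$ takes every real value above $\beta\tau_{cr}$ in the open right half-plane. For $\eta>0$, the number $P(\xi+j\eta)$ is real exactly when
$$\cos\eta+\xi\,\frac{\sin\eta}{\eta}=\gamma e^{-\xi}. \tag{7}$$
For fixed $\xi\ge0$, the left side decreases strictly from $1+\xi$ to $-1$ as $\eta$ runs over $[0,\pi]$. So (7) has a unique solution $\eta(\xi)\in(0,\pi)$. It is continuous in $\xi$ by uniqueness and compactness, and $\eta(0)=\theta$.

The function $A(\xi)=P(\xi+j\eta(\xi))$ is therefore real and continuous, with $A(0)=\beta\tau_{cr}>0$. Since
$$|A(\xi)|\ge(1-\gamma)\,|\xi+j\eta(\xi)|,$$
it never vanishes and tends to $+\infty$. By the intermediate value theorem, it takes each value above $\beta\tau_{cr}$ at some $\xi>0$.

(c) If $\tau=\tau_{cr}$, equality holds throughout (5), which forces $\lambda=\pm j\omega_0$. These are roots by (6) and conjugation. Moreover,
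$$P'(j\theta)=\gamma-(1+j\theta)e^{j\theta}=\theta\sin\theta-j(\sin\theta+\gamma\theta)$$
has real part $\beta\tau_{cr}>0$. So the roots are simple, and near $j\omega_0$ the root is $\lambda(\tau)=P^{-1}(\beta\tau)/\tau$, where $P^{-1}$ is the local inverse. At $\tau=\tau_{cr}$,
$$\frac{d\lambda}{d\tau}=\frac{\beta}{\tau_{cr}P'(j\theta)}-\frac{j\omega_0}{\tau_{cr}}.$$
The real part is $\beta^2/|P'(j\theta)|^2$, which is (4).

The final assertion follows by applying (a)–(c) to each factor (3). $\square$

These are the formulas of [1]. The threshold agrees with [1, Equation (13)], since $\theta=\tan^{-1}(\sqrt{1-\gamma^2}/\gamma)$, read as $\pi/2$ when $\gamma=0$. The derivative agrees with [1, Equation (12)], since both numerators equal $\beta^2$ and both denominators expand to $\theta^2+2\gamma\theta\sin\theta+\sin^2\theta$.

### B. Periodic solutions of the CCFM-DAF

The argument in [1] ends with transversality, from which it infers limit cycles by the Hopf theorem. Theorem 1 supplies everything used in that inference. The inference itself needs care, because the headways omitted from (2) contribute $N$ zero eigenvalues to (1). Its validity turns out to depend on the exponents.

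We use the following scalar case of the Hopf theorem for neutral equations [12], [13]. Let $|\gamma|<1$, let $g$ be smooth near $0$ with $g(0)=0$, and consider
$$\frac{d}{dt}\big[w(t)-\gamma w(t-1)\big]=-\mu\,g\big(w(t-1)\big). \tag{8}$$
Suppose that, at $\mu=\mu_0$, the only imaginary characteristic roots of the linearization are a simple pair $\pm j\theta\neq 0$, whose real part has non-zero derivative in $\mu$. Then (8) has a family of non-constant periodic solutions along which the supremum norm tends to $0$, $\mu$ tends to $\mu_0$, and the period tends to $2\pi/\theta$.

**Proposition 1.** *Consider system (1) under the assumptions of Section II.*

*(a) Let $ml=0$. Fix $i$, and suppose that $\tau_k<\tau_{k,cr}$ for all $k\ne i$. Then (1) has a family of solutions with non-constant periodic $v$, along which $\|v\|_\infty\to0$, $\tau_i\to\tau_{i,cr}$, and the period tends to $2\pi\sqrt{1-\gamma_i^2}/\beta_i^*$.*

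*(b) Let $ml\ne0$. Then, for any delays, every solution of (1) with periodic $v$ has $v\equiv0$.*

*Proof:* (a) Set $G_0=0$ and
$$G_k(w)=\begin{cases}\alpha_k(u-w_1-\dots-w_k)^m\,w_k, & l=0,\\[2pt] \alpha_k\int_0^{w_k}(b_k+s)^{-l}\,ds, & l>0,\ m=0.\end{cases}$$
In both cases, $R_k(w)=G_k(w)-\beta_k^*w_k$ is smooth, depends only on $w_1,\dots,w_k$, and vanishes to second order at $0$. It suffices to find small non-constant periodic solutions of
$$\frac{d}{dt}\big[w_k(t)-\gamma_kw_k(t-\tau_k)\big]=G_{k-1}\big(w(t-\tau_{k-1})\big)-G_k\big(w(t-\tau_k)\big). \tag{9}$$
Indeed, if $l=0$, we take $v=w$. Otherwise, let $h_k(t)$ be the right side of (9). Summing a geometric series shows that a periodic solution is $C^1$, with $\dot w_k(t)=\sum_{n\ge0}\gamma_k^nh_k(t-n\tau_k)$. Thus $\dot w$ is also small, and differentiating (9) shows that $y=w$, $v=\dot w$ solves (1).

Put $w_k=0$ for $k<i$. When time is measured in units of $\tau_i$, the equation for $w_i$ has the form (8) with $\mu=\tau_i$. Theorem 1(c) verifies the hypotheses of the Hopf theorem. This gives the required small solutions $w_i$, and we let $T$ denote the period in the original time scale.

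For $k=i+1,\dots,N$ in turn, it remains to find a small $T$-periodic solution of
$$L_kw_k=G_{k-1}\big(w(\cdot-\tau_{k-1})\big)-R_k\big(w(\cdot-\tau_k)\big), \tag{10}$$
where $L_k\phi=\frac{d}{dt}[\phi-\gamma_k\phi(\cdot-\tau_k)]+\beta_k^*\phi(\cdot-\tau_k)$. The operator $L_k$ multiplies $e^{j\omega t}$ by $f_k(j\omega)$. This multiplier never vanishes, by Theorem 1(a), and its modulus is at least $(1-\gamma_k)|\omega|-\beta_k^*$. Hence $|f_k(j\omega)|\ge c(1+|\omega|)$ for some $c>0$.

By Fourier series and the Cauchy–Schwarz inequality, $L_k^{-1}$ is therefore bounded on continuous $T$-periodic functions, uniformly for bounded $T$. Suppose that $w_1,\dots,w_{k-1}$ have norm at most $\delta\le\varepsilon$. Applying $L_k^{-1}$ to the right side of (10) defines a map on the ball $\|w_k\|_\infty\le\varepsilon$, with values of size $O(\delta+\varepsilon^2)$ and Lipschitz constant $O(\varepsilon)$. For every small $\varepsilon$ and all sufficiently small $\delta$, this is a contraction of the ball. Its fixed point is the required $w_k$.

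(b) Suppose that $v\not\equiv0$ has period $T$, and let $k$ be the first index with $v_k\not\equiv0$. Then $F_{k-1}=0$, so (1) shows that
$$F_k=\alpha_k(u-v_k)^m\,v_k\,(b_k+y_k)^{-l}$$
is $T$-periodic with mean zero. At a time when $v_k(t)\ne0$, this periodicity and $l\neq0$ force $y_k(t+T)=y_k(t)$. The difference $y_k(t+T)-y_k(t)$ is constant, so $y_k$ is $T$-periodic.

Since $v_k=\dot y_k$, the function $v_k(b_k+y_k)^{-l}$ is then the derivative of a periodic function, and it too has mean zero. Subtracting $u^m$ times this function from $F_k/\alpha_k$ gives
$$\int_0^T\frac{\big[(u-v_k)^m-u^m\big]\,v_k}{(b_k+y_k)^l}\,dt=0.$$
But wherever $v_k\ne0$, the integrand is non-zero and has the sign of $-m$. This is a contradiction. $\square$

### C. Discussion

1. The stability criterion uses none of the four parts of the crossing method. The chain (5) excludes all roots in the closed right half-plane at once, and the curve (7) supplies an unstable root for every larger delay. The crossing direction (4) is computed only because it belongs to the statement.
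2. Theorem 1(b) holds for all $\tau>\tau_{cr}$, so a longer delay never restores stability. No later crossing has to be examined.
3. The function $\theta\sin\theta$ increases on $(0,\pi/2]$, while $\theta$ decreases with $\gamma$. Hence $\tau_{cr}$ falls strictly from $\pi/(2\beta)$ towards $0$ as $\gamma$ runs over $[0,1)$, and $\omega_0$ rises strictly. This proves the shrinkage of the stable region, which [1] reads from a plot.
4. Proposition 1(b) leaves the threshold and the transversal crossing intact. It shows that, when $ml\ne0$, the Hopf bifurcation of [1] must be read as a statement about eigenvalues. When $ml=0$, we make no claim about the isolation or orbital stability of the periodic solutions.

## IV. CONCLUDING REMARKS

For acceleration gains in $[0,1)$, the critical delay of the linearized CCFM-DAF can be read from the real part and the modulus of $e^{\lambda\tau}=\gamma-\beta/\lambda$. The intermediate value theorem shows that the resulting bound is sharp, and one derivative gives transversality. In the non-linear model, the crossing of a single vehicle yields periodic relative velocities exactly when $ml=0$. We have not studied the long-term motion beyond the threshold when $ml\ne0$.
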